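# An Approximability Dichotomy for Polytree Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Finding a highest-scoring polytree is NP-hard. For general local scores, the achievable approximation factor grows with the in-degree, whereas additive scores are easy. We determine which classes of scores allow a constant factor, among all classes closed under merging several parents into one. The answer depends on one parameter, a real-valued form of block sensitivity. For scores of sensitivity at most $h$, we give a randomized polynomial-time $5h^2$-approximation algorithm, with no bound on the in-degree. Conversely, a class that is closed under merging and has unbounded sensitivity is NP-hard to approximate within every constant. If its sensitivity $h$ is large but finite, it is NP-hard to approximate within $h^{\Omega(1)}$. For the class of all scores of sensitivity at most $h$, the quadratic factor is optimal up to a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The algorithm also works with any matroid in place of the forest constraint.

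## 1 Introduction

A Bayesian network describes a joint distribution by a directed acyclic graph (DAG) on the variables. In score-based structure learning, each node has a *local score* for each candidate parent set, and the task is to maximize the sum of these scores. *Polytrees*, the DAGs whose skeleton is a forest, are attractive because they support efficient inference (Pearl, 1988). Learning an optimal polytree is nevertheless NP-hard (Dasgupta, 1999).

Harviainen, Sommer, and Sorge (2026) studied how well the optimal score can be approximated. They obtained a greedy $(k+1)$-approximation for in-degree $k$ and a nearly matching lower bound under the Unique Games Conjecture. For additive scores their greedy approach gives factor $2$, and they suggested that constant factors should be attainable for more general scores. This raises the question of exactly which scores admit a constant factor, by any efficient algorithm.

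We answer this question for every class of scores that is *closed under merging*. This means that a block of parents may be treated as one compound variable, and that parents may be renamed, removed, or added without effect. Additive, submodular, and subadditive scores form such classes, as do scores of bounded in-degree.

There turns out to be only one obstruction. Suppose that a parent set splits into $h$ blocks, and deleting any one block leaves less than a $1/h$ fraction of its score. We call the largest such $h$ the *sensitivity*. A node that is the parity of $h$ independent uniform bits gives an example. If a class has unbounded sensitivity, it can encode hard packing problems. Our main technical result is the converse: bounded sensitivity suffices for a constant factor. Scores of bounded sensitivity can be far from additive. Their parent sets can be arbitrarily large, and a valuable parent set can split into two worthless halves.

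The algorithm constructs many polytrees at once. It samples parent sets from a linear relaxation and gives each sampled set to $q$ of the polytrees. We show that almost every sampled set can be accommodated so that each of its arcs is missing from only one of these $q$ polytrees. The missing arcs then form $q$ disjoint blocks, and sensitivity controls how much score is lost by deleting them. Table 1 summarizes the results.

**Table 1.** Results for polytree learning. The algorithms are randomized and run in polynomial time. Lower bounds involving a finite $h$ require $h$ to be sufficiently large.

| Class of local scores | Approximation factor | Lower bound | Statement |
|---|---|---|---|
| Closed under merging, unbounded sensitivity | | Every constant is NP-hard | Theorem 4.4 |
| Closed under merging, sensitivity $h$ | $5h^2$ | $h^{\Omega(1)}$ is NP-hard | Theorems 3.6, 4.4 |
| Closed under merging and maxima, sensitivity $h$ | $5h^2$ | $\Omega(h)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ | Theorem 4.5 |
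| All scores of sensitivity at most $h$ | $5h^2$ | $\Omega(h^2)$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ | Theorem 4.6 |
| Superadditive width at most $d$ | $4d+2+\epsilon$ | | Corollary 3.7 |

**Related work.** Polytree learning with additive scores and an in-degree bound is solvable in polynomial time (Ganian and Korchemna, 2026). For monotone submodular scores, factor $e/(e-1)$ follows from submodular maximization over a matroid (Calinescu et al., 2011).

The closest algorithmic work is Feige's (2009) factor-$2$ rounding for combinatorial auctions with subadditive bidders. MacRury et al. (2026) give another route to that guarantee. We take from Feige the idea of sharing a sampled bundle between two allocations. His rounding resolves conflicts separately for each item, whereas a conflict in a polytree is a cycle that may involve many parent sets. Feige et al. (2015) and Chen, Teng, and Zhang (2019) introduced hierarchies of valuations with limited complementarity. The two hierarchies in Corollary 3.7(b,c) come from these papers. We know of no earlier classification covering all classes closed under merging.

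Our parameter is modeled on the block sensitivity of Boolean functions (Nisan, 1991). The relaxation is related to fractional matroid matching (Vande Vate, 1992), and we handle it by the round-or-cut method (Carr et al., 2000). The analysis follows the pattern of the cavity method (see Mézard and Montanari, 2009). The reductions force cycles through a common parent, as in Grüttemeier, Komusiewicz, and Morawietz (2021) and Harviainen et al. (2026).

## 2 Preliminaries

Let $V$ be a set of $n$ nodes. For a DAG $D$ on $V$, let $D_v$ be the parent set of $v$. We use the non-zero encoding: the input lists, for each $v$, a family $\mathcal F_v$ of permitted parent sets with rational scores $f_v(S)$. We assume that $\emptyset\in\mathcal F_v$ and $f_v(\emptyset)=0$. The input length is $|\mathcal I|$.

> **Polytree Learning (PT)**
> *Instance:* Nodes $V$ with lists $\mathcal F_v$ and local scores $f_v$.
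> *Task:* Find a polytree $D$ maximizing $f(D)=\sum_v f_v(D_v)$.

We write $\mathrm{OPT}$ for the optimal score. A randomized $\rho$-approximation algorithm returns a solution of score at least $\mathrm{OPT}/\rho$ with probability at least $2/3$.

Deleting arcs preserves feasibility. We may therefore replace each $f_v$ by its monotone closure
$$P\mapsto\max\{f_v(S):S\in\mathcal F_v,\ S\subseteq P\}.$$
This does not change the optimum, and a solution for the new scores converts to one of equal value for the original scores. From now on, $f_v$ denotes the closure. Accordingly, a *score function* is a monotone function $f\colon 2^U\to\mathbb Q_{\ge0}$ with $f(\emptyset)=0$, where $U$ is finite.

**Sensitivity.** The *sensitivity* of $f$ is the largest $h$ for which some set $S\subseteq U$ has a partition $B_1,\dots,B_h$ satisfying
$$f(S\setminus B_j)<\frac{f(S)}{h}\qquad\text{for all }j\in[h].$$
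The zero function has sensitivity $0$. The sensitivity of a class $\mathcal C$ of score functions is the supremum over its members. We write $\mathrm{PT}[\mathcal C]$ for PT restricted to instances with all $f_v\in\mathcal C$.

**Merging.** Given $f$ on $U$ and pairwise disjoint, possibly empty sets $B_u\subseteq U$ indexed by a finite set $U'$, define
$$g(J)=f\Big(\bigcup_{u\in J}B_u\Big)\qquad(J\subseteq U').$$
A class is *closed under merging* if it contains every such $g$ whenever it contains $f$. It is *closed under maxima* if it contains the pointwise maximum of any two members with the same ground set.

Neither operation increases the sensitivity of a class. A witnessing partition for $g$ expands to one for $f$. A witnessing partition of $S$ for $\max(f_1,f_2)$ is also one for the function that attains the maximum at $S$.

**Matroids.** We present the algorithm in a more general setting. A ground set $E$ is partitioned into sets $E_v$ for $v\in V$, and a matroid on $E$ with rank function $r$ is given by an independence oracle. Each $\mathcal F_v$ consists of independent subsets of $E_v$. We seek an independent set $I$ maximizing $f(I)=\sum_v f_v(I\cap E_v)$. PT is the case where $E_v$ is the set of arcs into $v$ and the matroid is graphic, with opposite arcs parallel.

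We use the matroid union theorem (see Schrijver, 2003, Chapter 42). Given matroids on a set $Y$ with rank functions $r_w$, the unions of one independent set from each are the independent sets of a matroid. Its rank is
$$\min_{X\subseteq Y}\Big(|Y\setminus X|+\sum_w r_w(X)\Big).$$
In polynomial time one can test independence in this matroid and decompose an independent set into its parts.

## 3 Approximation Algorithms

We first prove a guarantee in terms of the average effect of deleting a block, and then derive the bound in terms of sensitivity. For an integer $q\ge2$ and $\theta>0$, call an instance *$(q,\theta)$-robust* if
$$\frac1q\sum_{j=1}^q f_v(S\setminus B_j)\ge\theta f_v(S)$$
for every $v$, every $S\in\mathcal F_v$, and every partition of $S$ into $q$ possibly empty blocks.

**Theorem 3.1.** *For every $\epsilon>0$, PT on $(q,\theta)$-robust instances has a randomized $(1+\epsilon)(q-1)/\theta$-approximation algorithm with running time polynomial in $|\mathcal I|$, $q$, and $1/\epsilon$. The algorithm need not know $\theta$. The same holds for every matroid given by an independence oracle.*

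Let $k$ be the largest size of a listed set, and let $f_{\max}$ be the largest listed score. We may assume that $f_{\max}>0$ and $\epsilon\le1/5$. Note that $f_{\max}\le\mathrm{OPT}\le nf_{\max}$.

**The relaxation.** For independent sets $R$ and $S$, let
$$c_R(S)=|R|+|S|-r(R\cup S).$$
This is the number of elements of $S$ left over when we extend $R$ by as many new elements of $S$ as possible. In particular, $0\le c_R(S)\le|S|$.

A *fractional choice* is a nonnegative vector $x$ with $\sum_{S\in\mathcal F_v}x_{v,S}=1$ for every $v$. Its score is $f(x)=\sum_{v,S}x_{v,S}f_v(S)$. For each independent set $R$, consider the inequality
$$\sum_{v,S}x_{v,S}\,c_R(S)\le|R|.\tag{1}$$

**Lemma 3.2.** *Some fractional choice of score $\mathrm{OPT}$ satisfies (1) for every independent set $R$.*

*Proof.* Take an optimal solution $O=\bigcup_v O_v$ with $O_v\in\mathcal F_v$, and set $x_{v,O_v}=1$. Submodularity of $r$ gives
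$$\sum_v\big(r(R\cup O_v)-|R|\big)\ge r(R\cup O)-|R|\ge|O|-|R|.$$
Hence $\sum_v c_R(O_v)\le|R|$. ∎

**Tokens and copies.** We work with many *copies* of the matroid, each of which will hold one solution. A *token* has a *type* in $E$ and a set of *admissible* copies.

Let $Y$ be a set of tokens and $K$ a set of *closed* copies. A *placement* assigns some tokens of $Y$ to admissible copies outside $K$. Within each copy, the assigned tokens must have distinct types that form an independent set. Let $\delta(Y,K)$ be the least possible number of unplaced tokens. It is nondecreasing in both arguments.

For $X\subseteq Y$, let $r_w(X)$ be the rank of the set of types of those tokens in $X$ that are admissible for $w$. The matroid union theorem gives
$$\delta(Y,K)=\max_{X\subseteq Y}\Big(|X|-\sum_{w\notin K}r_w(X)\Big),\tag{2}$$
and an optimal placement can be found in polynomial time.

**Lemma 3.3.**

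*(a) If $Y\subseteq Y'$, $K\subseteq K'$, and $Z$ is a set of tokens disjoint from $Y'$, then*
$$\delta(Y\cup Z,K)-\delta(Y,K)\le\delta(Y'\cup Z,K')-\delta(Y',K').$$

*(b) Given $Y$, $K$, and a copy $w$, one can compute in deterministic polynomial time an independent set $R=R(Y,K,w)$ with*
$$|R|=\delta(Y,K\cup\{w\})-\delta(Y,K).$$
*It consists of types of tokens in $Y$ admissible for $w$. Moreover, suppose that $w\notin K$ and that $Z$ consists of one new token for each element of an independent set $S$, admissible only for $w$. Then*
$$\delta(Y\cup Z,K)-\delta(Y,K)\le c_R(S).$$

*Proof.* (a) Let $G(X,K)$ be the expression maximized in (2). Then
$$G(X_1,K_1)+G(X_2,K_2)\le G(X_1\cup X_2,K_1\cup K_2)+G(X_1\cap X_2,K_1\cap K_2).$$
To see this, consider each copy $w$ separately. If it lies in neither $K_i$, use submodularity of $r_w$. If it lies in exactly one, use monotonicity of $r_w$. If it lies in both, it contributes nothing. Applying the inequality to maximizers for $(Y\cup Z,K)$ and $(Y',K')$ proves (a).

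(b) Take an optimal placement for $(Y,K)$. Let $J$ be the tokens placed in $w$, and let $A$ be the other placed tokens. The subsets of $Y$ that can be placed with $K\cup\{w\}$ closed form a matroid. Extend $A$ to a basis $A'$ of it.

Now place $A'$ outside $w$ and $J\setminus A'$ in $w$. This placement includes all of $A\cup J$, so it is still optimal. Therefore
$$|J\setminus A'|=\delta(Y,K\cup\{w\})-\delta(Y,K).$$
Let $R$ be the set of types of $J\setminus A'$. We can add $r(R\cup S)-|R|$ tokens of $Z$ to $w$, which leaves $c_R(S)$ of them unplaced. ∎

**Random systems.** Fix a fractional choice $x$ and put $\lambda=(1-\epsilon)/(q-1)$. A *random $(N,L)$-system* has copies $1,\dots,N$ and is generated as follows.

1. Independently for each node $v$, choose a uniformly random family of $L$ pairwise disjoint $q$-element subsets of $[N]$. These are the *groups* of $v$.
2. Label each group of $v$ independently. With probability $\lambda$, draw its label from the distribution $(x_{v,S})_S$. Otherwise give it the label $\emptyset$.
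3. For each group and each element $e$ of its label, create $q-1$ tokens of type $e$. They are admissible for the $q$ copies in that group.

We will use the parameters
$$\eta=\frac{\epsilon}{6n^2kq^2},\qquad T=\Big\lceil\frac1\epsilon\ln\frac1\eta\Big\rceil,\qquad L=\Big\lceil\frac{5n^2q^3T}{\epsilon\eta}\Big\rceil,\qquad N=qL+(q-1)^2T.$$
The numbers $1/\eta$, $T$, $L$, and $N$ are polynomially bounded, and $N\le(1+\epsilon)qL$.

To analyze this system, we compare it with slightly different ones. For $t=0,\dots,T$, let
$$N_t=N-t,\qquad L_t=L+(q-2)t,\qquad m_t=\big(n(q-1)-1\big)t.$$
Since $N_t-qL_t=(q-1)^2(T-t)\ge0$, random $(N_t,L_t)$-systems exist.

The *stage-$t$ experiment* draws three independent objects: the token set $Y$ of a random $(N_t,L_t)$-system, a set $K$ obtained from $m_t$ independent uniform draws from $[N_t]$, and a uniform copy $w\in[N_t]$. Define
$$R_t=R(Y,K,w),\qquad \varphi_t=\mathbb E|R_t|.$$
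Thus $\varphi_t$ is the expected number of tokens lost by closing one more copy. Each copy lies in at most $n$ groups, so $|R_t|\le nk$.

We need (1) only for most of the sets $R_t$. Call $x$ *acceptable* if, for each $t\in[T]$, it violates (1) for $R=R_t$ with probability at most $\epsilon\eta$. The following lemma is the main step.

**Lemma 3.4.** *If $x$ is acceptable and $0\le t<T$, then*
$$\varphi_t\le(1-\epsilon)\varphi_{t+1}+2nk\epsilon\eta.$$

*Proof.* By symmetry, we may compute $\varphi_t$ with the copy fixed to $w=N_t$. Let $\mathcal A$ be the event that every node has a group containing $w$ and that $w\notin K$. We generate the experiment conditioned on $\mathcal A$ by adding $w$ to a system of the next stage.

*Coupling.* Draw the following independently:

- a random $(N_{t+1},L_{t+1})$-system, with token set $Y$;
- a set $K$ from $m_t$ uniform draws from $[N_{t+1}]$;
- uniform copies $a_{v,j}\in[N_{t+1}]$, for $v\in V$ and $j\in[q-1]$;
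- a fresh label $S_v$ for each $v$, distributed as in step 2.

Let $\mathcal B$ be the event that, for every $v$, the copies $a_{v,1},\dots,a_{v,q-1}$ lie in $q-1$ different groups of $v$. On $\mathcal B$, delete these groups and give each $v$ the new group $\{w,a_{v,1},\dots,a_{v,q-1}\}$ with label $S_v$.

Each node now has $L_{t+1}-(q-1)+1=L_t$ disjoint groups, one of which contains $w$. Conditioned on $\mathcal B$, the families of different nodes remain independent. The distribution of each family is invariant under permutations of $[N_{t+1}]$. These permutations act transitively on the families of $L_t$ disjoint groups covering $w$, so each family is uniform among them. The labels and $K$ are unaffected by the conditioning. Hence the new system and $K$, conditioned on $\mathcal B$, have the stage-$t$ distribution conditioned on $\mathcal A$.

*The loss from closing $w$.* Define
$$K_{v,j}=K\cup\{a_{u,i}:(u,i)\ne(v,j)\},\qquad R_{v,j}=R(Y,K_{v,j},a_{v,j}).$$
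Let $\mathcal D$ be the event that $a_{v,j}\notin K_{v,j}$ for all $v,j$. Suppose that both $\mathcal B$ and $\mathcal D$ hold.

Let $Y^-\subseteq Y$ be the tokens of the surviving groups, and let $Z$ be the tokens of the new groups. Let $Z_{v,j}$ contain one token for each element of $S_v$, admissible only for $a_{v,j}$. The set $Z'=\bigcup_{v,j}Z_{v,j}$ is obtained from $Z$ by restricting each token to a single admissible copy other than $w$. Consequently,
$$\begin{aligned}
\delta(Y^-\cup Z,K\cup\{w\})-\delta(Y^-\cup Z,K)
&\le\delta(Y^-\cup Z',K)-\delta(Y^-,K)\\
&\le\delta(Y\cup Z',K)-\delta(Y,K),
\end{aligned}$$
where the second step is Lemma 3.3(a).

Expand the last difference by adding the sets $Z_{v,j}$ one at a time. By Lemma 3.3(a), the increment caused by $Z_{v,j}$ can only grow if we replace $K$ by $K_{v,j}$. After this replacement, none of the previously added tokens can be placed, so they cancel from the increment. The increment is therefore at most
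$$\delta(Y\cup Z_{v,j},K_{v,j})-\delta(Y,K_{v,j})\le c_{R_{v,j}}(S_v),$$
by Lemma 3.3(b) and $\mathcal D$.

Thus, on $\mathcal B\cap\mathcal D$, closing $w$ loses at most $\sum_{v,j}c_{R_{v,j}}(S_v)$ tokens. This sum is defined and nonnegative for every outcome, and the loss never exceeds $nk$. It follows that
$$\varphi_t\le\sum_{v,j}\mathbb E\,c_{R_{v,j}}(S_v)+nk\big(\Pr[\neg\mathcal A]+\Pr[\neg\mathcal B]+\Pr[\neg\mathcal D]\big),\tag{3}$$
where the expectations are unconditional.

*The main term.* The set $K_{v,j}$ comes from $m_t+n(q-1)-1=m_{t+1}$ independent uniform draws, which are independent of $Y$ and $a_{v,j}$. Hence $R_{v,j}$ has exactly the distribution of $R_{t+1}$. It is also independent of $S_v$. The sum in (3) therefore equals
$$(q-1)\lambda\;\mathbb E\sum_{v,S}x_{v,S}\,c_{R_{t+1}}(S).$$
The left side of (1) never exceeds $nk$, and $x$ is acceptable. So this expression is at most $(1-\epsilon)(\varphi_{t+1}+nk\epsilon\eta)$.

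*The error term.* At every stage there are at least $L$ copies, each node leaves at most $q^2T$ of them uncovered, and $m_t\le nqT$. Union bounds give
$$\Pr[\neg\mathcal A]\le\frac{nq^2T+nqT}{L},\qquad
\Pr[\neg\mathcal B]\le\frac{nq(q^2T+q^2)}{L},\qquad
\Pr[\neg\mathcal D]\le\frac{n^2q^2T}{L}.$$
Their sum is at most $5n^2q^3T/L\le\epsilon\eta$. Substituting into (3) proves the lemma. ∎

It follows that almost all tokens of the original system can be placed.

**Lemma 3.5.** *If $x$ is acceptable and $Y$ is the token set of a random $(N,L)$-system, then $\mathbb E\,\delta(Y,\emptyset)\le\epsilon L/q$.*

*Proof.* Iterating Lemma 3.4 from $\varphi_T\le nk$ gives
$$\varphi_0\le nk(1-\epsilon)^T+2nk\eta\le3nk\eta.$$
Fix $Y$, and let $X$ attain the maximum in (2) for $K=\emptyset$. Using the same $X$ for $K=\{w\}$ shows that
$$r_w(X)\le\delta(Y,\{w\})-\delta(Y,\emptyset).$$

Every label is an independent set. Each of the at most $n$ groups containing $w$ therefore contributes at most $(q-1)r_w(X)$ tokens to $X$. Summing over $w$ counts every token $q$ times, so
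$$\delta(Y,\emptyset)\le|X|\le n\sum_w r_w(X).$$
Taking expectations and using $m_0=0$ and $N\le2qL$, we obtain
$$\mathbb E\,\delta(Y,\emptyset)\le nN\varphi_0\le6n^2kq\eta L=\epsilon L/q.\qquad∎$$

*Proof of Theorem 3.1.* We first find an acceptable fractional choice of high score and then round it.

**Finding a fractional choice.** For each multiple $\tau$ of $\epsilon f_{\max}$ in $[0,nf_{\max}]$, let $P_\tau$ be the polytope of fractional choices that satisfy $f(x)\ge\tau$ and all inequalities (1). Some such $\tau$ lies in $[(1-\epsilon)\mathrm{OPT},\mathrm{OPT}]$. For this value, $P_\tau$ is nonempty by Lemma 3.2.

The defining inequalities have polynomial encoding length. Given a separation oracle, the ellipsoid method therefore finds a point of $P_\tau$ or proves it empty, using polynomial time and polynomially many queries (Grötschel, Lovász, and Schrijver, 1988, Chapter 6). Let $Q$ bound the number of queries.

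We answer a query $x$ as follows. If $x$ is not a fractional choice or $f(x)<\tau$, return a violated constraint. Otherwise draw $\lceil\ln(100Q)/(\epsilon\eta)\rceil$ independent samples of each $R_t$, using this $x$. If some sample gives a violated inequality (1), return it. If none does, stop the run and output $x$.

Every answer returned is a valid separating inequality, so a nonempty $P_\tau$ is never declared empty. Every point of $P_\tau$ is acceptable. A query that is not acceptable passes the test with probability at most $1/(100Q)$. Hence, with probability at least $0.99$, one of the runs outputs an acceptable $x$ with $f(x)\ge(1-\epsilon)\mathrm{OPT}$.

**Rounding.** For each point found, draw a random $(N,L)$-system and compute an optimal placement with no closed copies. The types placed in copy $w$ form an independent set $I_w$. Repeat this $\lceil3nq/\epsilon\rceil$ times for each point, and return the best set seen.

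**Approximation factor.** Fix an acceptable $x$ with $f(x)\ge(1-\epsilon)\mathrm{OPT}$. Call a group *complete* if all of its tokens are placed. Let $W$ be the total score of the labels of complete groups.

The expected total score of all labels is $\lambda Lf(x)$. Each unplaced token belongs to one group, whose label has score at most $\mathrm{OPT}$. Lemma 3.5 thus gives
$$\mathbb E\,W\ge\lambda Lf(x)-\frac{\epsilon L}{q}\mathrm{OPT}\ge\frac{(1-3\epsilon)L}{q-1}\mathrm{OPT}.$$
Since $W\le nL\cdot\mathrm{OPT}$, each repetition satisfies
$$W\ge\frac{(1-4\epsilon)L}{q-1}\mathrm{OPT}\tag{4}$$
with probability at least $\epsilon/(nq)$. Some repetition therefore satisfies (4) with probability at least $1-e^{-3}$.

Consider a complete group $\{w_1,\dots,w_q\}$ of $v$ with label $S$. The $q-1$ tokens of each element of $S$ lie in distinct copies, so the element is missing from exactly one copy of the group. Let $B_j$ be the elements missing from $w_j$. These blocks partition $S$. No other group of $v$ contains $w_j$, so $I_{w_j}\cap E_v=S\setminus B_j$.

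By robustness, this group contributes at least $q\theta f_v(S)$ to $\sum_w f(I_w)$. Summing over all complete groups and using (4), we get
$$\max_w f(I_w)\ge\frac{q\theta W}{N}\ge\frac{1-4\epsilon}{1+\epsilon}\cdot\frac{\theta}{q-1}\,\mathrm{OPT}.$$
Dividing $\epsilon$ by a suitable constant gives the stated factor.

**Running time.** We run the ellipsoid method $O(n/\epsilon)$ times and draw polynomially many systems of polynomial size. Each is processed by matroid union. Sampling from rational probabilities can be done with fair bits up to exponentially small error, so the success probability remains above $2/3$. ∎

We can now prove the guarantee in terms of sensitivity. It needs no closure assumption.

**Theorem 3.6.** *There is a randomized polynomial-time algorithm for PT that achieves factor $5h^2$ whenever all local scores have sensitivity at most $h$, where $h\ge1$. It need not know $h$. The same holds for every matroid given by an independence oracle.*

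*Proof.* Partition a listed set $S$ into $2h$ blocks. Suppose that $h+1$ of them satisfy $f_v(S\setminus B_j)<f_v(S)/(h+1)$. Add all the remaining blocks to one of these. By monotonicity, the resulting partition witnesses sensitivity at least $h+1$, a contradiction.

Hence at least $h$ blocks satisfy $f_v(S\setminus B_j)\ge f_v(S)/(h+1)$, and the instance is $\big(2h,\frac1{2(h+1)}\big)$-robust. Theorem 3.1 with $\epsilon=1/10$ gives factor
$$1.1\cdot2(2h-1)(h+1)\le5h^2.$$
The sensitivity of $f_v$ is at most $|E_v|$, so we can try every even $q\le2\max_v|E_v|$ and keep the best solution. ∎

For particular classes, Theorem 3.1 gives better factors. We consider three hierarchies.

- Call $f$ *$d$-subadditive* if $f(S)\le\sum_i f(T_i)$ whenever $T_i\subseteq S$ and every subset of $S$ of size at most $d$ lies in some $T_i$. The case $d=1$ is ordinary subadditivity.
- A function is in *MPH-$d$* (Feige et al., 2015) if it is a maximum of functions $S\mapsto\sum_{A\subseteq S,\,1\le|A|\le d}w_A$ with all $w_A\ge0$.
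- A function has *superadditive width* at most $d$ (Chen et al., 2019) if, for all disjoint $A$ and $B$, some $B'\subseteq B$ with $|B'|\le d$ satisfies $f(A\cup B)-f(B)\le f(A\cup B')-f(B')$.

**Corollary 3.7.** *For every $d\ge1$ and $\epsilon>0$, PT and its matroid version have randomized polynomial-time approximation algorithms with factor*

*(a) $d(d+1)+\epsilon$ for $d$-subadditive scores;*

*(b) $4d-2+\epsilon$ for MPH-$d$ scores;*

*(c) $4d+2+\epsilon$ for scores of superadditive width at most $d$.*

*Proof.* (a) With $q=d+1$ blocks, every set of at most $d$ elements avoids some block. Hence $\sum_j f(S\setminus B_j)\ge f(S)$, and we may take $\theta=1/(d+1)$.

(b) With $q=2d$ blocks, every set of at most $d$ elements avoids at least half of the blocks. Applying this to the function attaining the maximum at $S$ gives $\theta=1/2$.

(c) Take $q=2d+2$ blocks, numbered so that $a=f(S\setminus B_1)$ is the smallest of the values $f(S\setminus B_j)$. By definition, some $B'\subseteq S\setminus B_1$ of size at most $d$ satisfies $f(B_1\cup B')\ge f(S)-a$. At least $d+1$ blocks avoid $B_1\cup B'$, and deleting any one of them leaves score at least $f(S)-a$. Deleting any other block leaves at least $a$. The sum is at least $(d+1)f(S)$, so $\theta=1/2$. ∎

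For a partition matroid that lets each item be used once, the inequalities (1) follow from the configuration LP of combinatorial auctions. The rounding therefore applies to that LP with the same factors.

## 4 Inapproximability

We use two known hardness results. In $k$-Set Packing, the input is a family of nonempty sets of size at most $k$, and the task is to find a largest pairwise disjoint subfamily.

**Theorem 4.1** (Alon et al., 1995). *There is a constant $c_0\in(0,1)$ such that, for every sufficiently large constant $d$, Maximum Independent Set in graphs of maximum degree $d$ is NP-hard to approximate within $d^{c_0}$.*

**Theorem 4.2** (Lee, Svensson, and Thiery, 2025). *For every sufficiently large constant $k$, there is no randomized polynomial-time $(k/13)$-approximation algorithm for $k$-Set Packing unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Merging turns large sensitivity into a function for which every parent is essential.

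**Lemma 4.3.** *If $\mathcal C$ is closed under merging and has sensitivity at least $m\ge1$, then it contains a function $g$ on $[m]$ such that $g(J)<g([m])/m$ for every $J\subsetneq[m]$.*

*Proof.* Take a witnessing partition with at least $m$ blocks, and unite blocks until exactly $m$ remain. By monotonicity, deleting any one of them leaves less than a $1/m$ fraction of the score. Merge each block into one argument. ∎

We now prove the dichotomy.

**Theorem 4.4.** *There are absolute constants $c>0$ and $h_0$ such that the following holds for every class $\mathcal C$ that is closed under merging and has sensitivity $h\ge1$.*

*(a) If $h<\infty$, then $\mathrm{PT}[\mathcal C]$ has a randomized polynomial-time $5h^2$-approximation algorithm.*

*(b) If $h_0\le h<\infty$, then $\mathrm{PT}[\mathcal C]$ is NP-hard to approximate within $h^c$.*

*(c) If $h=\infty$, then $\mathrm{PT}[\mathcal C]$ is NP-hard to approximate within every constant.*

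*In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a constant factor is achievable in randomized polynomial time if and only if $\mathcal C$ has finite sensitivity.*

*Proof.* Part (a) is Theorem 3.6. For the other parts, fix a large constant $d$ with $m=(d+1)^2\le h$, and take $g$ from Lemma 4.3. We measure scores in units of $g([m])$.

Let $G$ be a graph with $n'$ vertices, maximum degree at most $d$, and independence number $\alpha$. Then $\alpha\ge n'/(d+1)$. Create a node for every vertex and every edge of $G$, and one further node $p$.

For each vertex $v$, let $U_v$ consist of $p$, the edges incident to $v$, and enough new private nodes to make $|U_v|=m$. List all subsets of $U_v$ and score them by a copy of $g$. All other nodes list only the empty set. Every local score belongs to $\mathcal C$, and the construction takes polynomial time because $g$ is fixed.

Call a vertex $v$ *full* if its parent set contains $U_v$. In a polytree, the full vertices are independent in $G$, since adjacent full vertices $u,v$ would create the skeleton cycle $p,u,uv,v$. Conversely, giving the sets $U_v$ to the vertices of an independent set produces a polytree, because these sets meet only in $p$. Thus $\mathrm{OPT}\ge\alpha$.

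A polytree with $a$ full vertices has score at most
$$a+\frac{n'}{m}\le a+\frac{\alpha}{d+1}.$$
If $\rho\le d/2$, a $\rho$-approximate polytree therefore yields an independent set of size
$$a\ge\frac{\alpha}{\rho}-\frac{\alpha}{d+1}\ge\frac{\alpha}{2\rho}.$$
By Theorem 4.1, factor $d^{c_0}/2$ is NP-hard. For (b), take $d=\lfloor\sqrt h\rfloor-1$ and $c=c_0/3$. For (c), take $d$ arbitrarily large. ∎

If a node may choose among several scoring rules, the lower bound becomes linear.

**Theorem 4.5.** *Let $\mathcal C$ be closed under merging and maxima, with sufficiently large finite sensitivity $h$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomized polynomial-time $\frac{h-1}{26}$-approximation algorithm for $\mathrm{PT}[\mathcal C]$.*

*Proof.* Take $g$ on $[h]$ from Lemma 4.3, and measure scores in units of $g([h])$. Consider an instance $\mathcal S$ of $(h-1)$-Set Packing. Pad its sets with private elements to size exactly $h-1$. By trying all values, we may assume that its optimum $t$ is known.

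Create a node for each element, a node $p$, and $t$ choice nodes. The score of each choice node is the maximum, over $A\in\mathcal S$, of a copy of $g$ on $A\cup\{p\}$. We encode it by listing all subsets of these sets. All other nodes list only the empty set. An optimal packing gives a polytree of score $t$.

Suppose that a polytree has $a$ choice nodes whose parents contain some $A\cup\{p\}$. The corresponding sets $A$ are pairwise disjoint, since a shared element would close a cycle through $p$. The score is at most $a+t/h$. For $\rho\le h/2$, a $\rho$-approximate polytree therefore gives a packing of size at least $t/(2\rho)$. The claim follows from Theorem 4.2. ∎

This linear bound cannot be improved for all classes. Scores generated by lists of sets of size at most $k$ form a class of sensitivity $k$ that is closed under merging and maxima, and Harviainen et al. (2026) achieve factor $k+1$ for it. The quadratic upper bound cannot be improved for all classes either.

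**Theorem 4.6.** *Let $h$ be a sufficiently large constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no randomized polynomial-time $(h^2/200)$-approximation algorithm for PT with local scores of sensitivity at most $h$ and unrestricted in-degree.*

*Proof.* Let $k=h-1$, and let $\mathcal S$ be a $k$-Set Packing instance with universe $U$. Again assume that its optimum $t$ is known.

**Construction.** Call two sets *compatible* if they are equal or disjoint. Call two ordered pairs in $\mathcal S^2$ compatible if they are compatible in each coordinate. Create the following nodes:

- a node $p$ and a node for each element of $U\times[t]$;
- a node $z_{\{\pi,\pi'\}}$ whenever $\pi,\pi'\in\mathcal S^2$ are equal or incompatible;
- a choice node $v_{i,j}$ for each $(i,j)\in[t]^2$.

For $\pi\in\mathcal S^2$, let $Z_\pi$ be the set of $z$-nodes whose index contains $\pi$. Then $Z_\pi\cap Z_{\pi'}=\emptyset$ exactly when $\pi$ and $\pi'$ are distinct and compatible.

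For each $A\in\mathcal S$, the node $v_{i,j}$ lists the *core* $\{p\}\cup(A\times\{j\})$ with score $1$. For each pair $\pi=(A,A')$, it also lists the union of this core and $Z_\pi$ with score $h+1$. Every node lists the empty set, and nothing else is listed.

**Sensitivity.** Suppose that a set $S$ has a witnessing partition with at least $h+1$ blocks. Then $S$ has positive score and contains a core. Deleting any block leaves score less than $1$, so every block meets that core. A core has at most $h$ elements, which is a contradiction.

**Correctness.** Let $A_1,\dots,A_t$ be an optimal packing. Give $v_{i,j}$ the listed set for the pair $(A_i,A_j)$. These sets meet only in $p$ and contain no choice nodes, so they define a polytree. Hence $\mathrm{OPT}\ge(h+1)t^2$.

Conversely, consider any polytree, and shrink its parent sets to listed sets of the same score. Two nonempty parent sets can share only $p$. For each fixed $j$, the cores used by the nodes $v_{i,j}$ therefore give a packing. The nodes of score $h+1$ use distinct, pairwise compatible pairs. The distinct first coordinates of these pairs form a packing, and so do the distinct second coordinates.

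Let $a$ be the size of the largest of these $t+2$ packings. At most $ta$ nodes have positive score, and at most $a^2$ have score $h+1$. The total score is thus at most $ta+ha^2$.

If $a<13t/k$ and $h\ge100$, then
$$ta+ha^2<\Big(\frac{13}{h-1}+\frac{169h}{(h-1)^2}\Big)t^2<\frac{200t^2}{h}.$$
An $(h^2/200)$-approximate polytree has score greater than $200t^2/h$. It therefore yields a packing of size at least $13t/k$, and Theorem 4.2 applies. ∎

Finally, the same criterion governs Bayesian network structure learning (BNSL), where any DAG is allowed. The algorithm is much simpler in this case.

**Corollary 4.7.** *Let $\mathcal C$ be closed under merging, with sensitivity $h\ge1$. If $h<\infty$, then BNSL with scores in $\mathcal C$ has a randomized polynomial-time $O(h^2)$-approximation algorithm. If $h=\infty$, it is NP-hard to approximate within every constant.*

*Proof.* Choose a best listed set $S_v$ for each node, and color the nodes independently and uniformly with $2h$ colors. Each node $v$ of color $1$ takes as parents the members of $S_v$ that have other colors. All remaining nodes take no parents. The result is acyclic.

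The color of $v$ is independent of the colors in $S_v$. By symmetry of the colors and the robustness shown in Theorem 3.6, the expected score of $v$ is at least $f_v(S_v)/(4h(h+1))$. The total score never exceeds $\sum_v f_v(S_v)$, which is at least the optimum. The best of $O(h^2)$ repetitions therefore achieves factor $8h(h+1)$ with probability at least $2/3$.

For hardness, repeat the proof of Theorem 4.4 with $U_v$ consisting of the neighbors of $v$ and private nodes. Adjacent full vertices would form a directed cycle of length two, and any independent set can be made full. The calculation is unchanged. ∎

## 5 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a class of local scores closed under merging admits a randomized constant-factor approximation for polytree learning exactly when its sensitivity is finite. If the class is also closed under maxima, the best factor lies between $\Omega(h)$ and $O(h^2)$, and both orders occur.

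It remains open whether a finer parameter determines the best factor of every such class up to a constant. Our algorithm is randomized and its running time is a polynomial of high degree, so a deterministic or practical version would be useful. Classes that are not closed under merging are also unclassified. The algorithm applies to them, but a sensitive block may be divisible among several children, and then our reductions do not apply.
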